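# A Sharp Root-Exponential Limit for Most-Visited-Voltage Search of the Nernst Potential With Few Rounds of Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishnamurthy and Yin estimate the Nernst potential of an ion channel by a random search that reports its most visited voltage, and they save experiments by controlling when the search explores. This paper determines how much such control can achieve. We assume that the explorations drive a uniformly initialized, finite, irreducible Markov chain with positive holding probabilities and a unique most probable state. Suppose that at most $N$ explorations, planned in $r\le N$ rounds, are spread over $T$ batches. If $N,T\to\infty$ and $r=o(\sqrt N)$, the least expected fraction of wrong reports is $\exp\{-(1+o(1))\min(\sqrt{2\kappa N},\log T)\}$, where $\kappa$ is an explicit spectral integral. For general $r$ the exponent has order $\min(\sqrt N+r,\log T)$. Without feedback, we also prove a sharp Hardy-type inequality for the error exponents, and we show that $\kappa^{-1}\log T\log\log T$ explorations is the threshold for the reports to be eventually correct with probability one.**

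***Index Terms*—Discrete stochastic optimization, exploration cost, Hardy inequality, large deviations, limited adaptivity, Nernst potential.**

## I. Introduction

The current through an open ion channel changes sign at one applied voltage, the Nernst potential. A patch clamp experiment locates this voltage by recording batches of noisy current at voltages from a finite grid, and estimating the open-state current from each batch with a hidden Markov model. We write $v^*$ for the grid voltage at which the current is closest to zero.

Krishnamurthy and Yin [1], building on [2] and [3], search for $v^*$ as follows. In each batch the search either stays at its present voltage or *explores*. An exploration compares that voltage with a neighbor and moves to the apparent winner. The reported estimate is the voltage visited most often so far, and the search is *attracted* to $v^*$ if this report is eventually correct.

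Each exploration costs an extra experiment. Theorem 2 of [1] therefore optimizes a constant exploration probability under a cost constraint, and Algorithm 2 of [1] lowers the probability by feedback. However, [1] gives no lower bound on the exploration that the search needs.

We ask how well *any* placement of $N$ explorations among $T$ batches can perform. Our criterion is the expected fraction $W$ of batches after which the report is wrong, which is a finite-horizon measure of attraction. Under conditions (C1) and (C2) of Section II, and for long horizons, the answer is as follows.

1) A constant exploration probability with mean cost $N$ has $W\ge1/(4N)$.
2) The best schedule fixed in advance has $W=\exp\{-(1+o(1))\sqrt{2\kappa N}\}$, with $\kappa$ given in (4).
3) Under a hard budget of $N$ explorations, replanning $o(\sqrt N)$ times does not change this exponent to first order, even if the planner knows $v^*$. With $r\le N$ rounds of planning, the best exponent has order $\sqrt N+r$.

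The lower bounds rest on one construction. We give a way for a wrong voltage to take the lead whose probability can be bounded below for all exploration times, however irregular. Integrated over logarithmic time, each exploration adds essentially at most $\kappa$ to the exponent of that probability.

The closest earlier work concerns Markov chains whose jump probabilities decay in a prescribed way. Laws of large numbers and limit distributions for their occupation measures are proved in [4]–[6], and local asymptotics for rarely switching chains appear in [7]. In particular, [6, Theorem 2.11] yields attraction with $(\log T)^{2+\varepsilon}$ explorations. Theorem 3 below finds the exact threshold over all schedules without feedback. It plays the part that Hajek's critical cooling constant [8] plays in simulated annealing.

Large deviations of independent sums with regular weights are treated in [9], and our upper estimate (Lemma 3) is a Markov chain calculation of that kind. To our knowledge, the converse bounds over arbitrary and data-dependent times, and the resulting optimal rates, are new.

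Three ideas come from other subjects. Choosing multipliers independently of the sequence and then exchanging sums is Pólya's method for Carleman's inequality [10]. Root-exponential rates from nodes with linearly tapered logarithmic density are known in rational approximation and quadrature [11]. Measuring feedback in rounds follows the batched bandit literature [12].

Section II sets up the model and Section III states the algorithms and results. Section IV evaluates them for two candidate voltages, and Section V discusses their scope. The proofs are in the Appendix.

## II. Search Model and Exploration Rules

### A. The Search as a Time-Changed Markov Chain

Label the candidate voltages $1,\dots,M$, where $M\ge2$, and let $m^*$ be the label of $v^*$. Let $Y_k$ be the state after $k$ explorations. Each comparison uses fresh data, so $\{Y_k\}$ is a Markov chain. Its transition matrix $P$ is that of [1, Algorithm 1] when every batch explores. We assume throughout:

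(C1) $P$ is irreducible and $P(x,x)>0$ for all $x$.

(C2) The stationary law $\pi$ has the unique maximizer $m^*$, and $Y_0$ is uniformly distributed.

Condition (C1) holds for the nondegenerate Gaussian estimates assumed in [1]. The condition on $\pi$ is the conclusion of [1, Theorem 1], which we take as a hypothesis. Nothing else about the channel is used.

Put $d=M-1$. By (C1), $P^d$ has positive entries. Hence there is $\beta\in(0,1)$ such that, for all $x,y$,

$$P^k(x,y)\ge\beta\quad(k\ge d),\qquad P^k(x,x)\ge\beta\quad(k\ge0).\tag{1}$$

Explorations take effect at finitely or infinitely many integer times $1\le t_1<t_2<\cdots$. Set $t_0=0$. For real $t\ge0$, let $N_t=\#\{k\ge1:t_k\le t\}$ and $X_t=Y_{N_t}$. The report after $n$ batches is a most frequent value among $X_0,\dots,X_{n-1}$, with ties broken arbitrarily. Define

$$p_n=\mathbf P(\text{report }n\text{ is not }m^*),\qquad W=\frac1T\sum_{n=1}^Tp_n.\tag{2}$$

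### B. Rounds of Feedback

Let $\mathcal G_k$ contain all data and random numbers available before exploration $k+1$ is run. We require that $\{Y_k\}$ be Markov with matrix $P$ relative to $\{\mathcal G_k\}$, and that $t_{k+1}$ be $\mathcal G_k$-measurable. Both algorithms of [1] have this form. A rule may depend on $P$, and hence on $m^*$.

A rule is *open-loop* if its times are independent of $\{Y_k\}$. This includes deterministic schedules and coin tosses with predetermined probabilities.

A rule has *budget $N$ and $r$ rounds* if there are random indices $0=K_0\le K_1\le\dots\le K_r\le N$ with two properties:

- $K_i$ and the times $t_k$, $K_{i-1}<k\le K_i$, are $\mathcal G_{K_{i-1}}$-measurable.
- No exploration follows number $K_r$.

Thus each round is planned using everything seen before it. Every rule that stops after at most $N$ explorations is included by taking $r=N$. Let $W^*(N,T,r)$ be the infimum of $W$ over rules with budget $N$ and $r$ rounds.

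*Example:* Algorithm 1 of [1], with mean cost $N\in[1,T]$, explores with probability $a=N/T$ in each batch. It may start at a wrong voltage and fail to explore, so $p_n\ge\frac12(1-a)^{n-1}$. Summing gives

$$W\ge\frac{1-e^{-N}}{2N}\ge\frac1{4N}.\tag{3}$$

### C. The Constant $\kappa$

For $j\ne m^*$, let $f_j(x)=\mathbf 1(x=j)-\mathbf 1(x=m^*)$. Let $e^{\Lambda_j(\theta)}$ be the Perron eigenvalue of the matrix $P(x,y)e^{\theta f_j(y)}$. Let $h_\theta$ be its positive right eigenvector, normalized to have sum one.

We use these standard facts [13], [14, Sec. 3.1]. Both $\Lambda_j$ and $h_\theta$ are analytic in $\theta$, and $\Lambda_j$ is convex. The matrix

$$Q_\theta(x,y)=P(x,y)\,e^{\theta f_j(y)-\Lambda_j(\theta)}\,h_\theta(y)/h_\theta(x)$$

is stochastic and irreducible, and $f_j$ has mean $\Lambda_j'(\theta)$ under its stationary law.

We have $\Lambda_j(0)=0$, $\Lambda_j'(0)=\pi(j)-\pi(m^*)<0$ and $\Lambda_j(\theta)\ge\theta+\log P(j,j)$. So $\Lambda_j$ has exactly one positive zero $\lambda_j$. Define

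$$\kappa_j=-\int_0^{\lambda_j}\frac{\Lambda_j(\theta)}{\theta}\,d\theta,\qquad\kappa=\min_{j\ne m^*}\kappa_j\in(0,\infty).\tag{4}$$

The matrix $P$ is fixed in all limits, and constants may depend on it.

## III. Optimal Exploration for Patch Clamp Control

### A. The Value of One Exploration

**Theorem 1:** Assume (C1) and (C2). For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every open-loop rule and all integers $1\le T_0<T$,

$$\sum_{n=T_0+1}^{T}\frac1n\log\frac1{p_n}\le(\kappa+\varepsilon)\,\mathbf EN_T+C_\varepsilon\log\frac T{T_0}.\tag{5}$$

If $\kappa+\varepsilon$ is replaced by a number below $\kappa$, no constant in the last term makes (5) true for all deterministic schedules.

Inequality (5) has the form of a Hardy inequality, with sharp constant $\kappa$. A schedule can move reliability from one time scale to another, but the total is limited by its cost.

### B. Finite-Horizon Search Under a Budget

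The optimal schedules are generated from an integer $t_1\ge1$ and a nondecreasing function $G\ge1$ on $[t_1,\infty)$ by

$$t_{k+1}=t_k+\lceil t_k/G(t_k)\rceil.\tag{6}$$

Roughly, $G$ is the number of explorations per unit of logarithmic time.

*Algorithm A: [Tapered Schedule]*

- `Step 0`: Set $H=\min(\sqrt{2\kappa N},\log T)$ and $L=H-\sqrt H$.
- `Step 1`: Set $t_1=\lceil Te^{-L}\rceil$ and $G(t)=1+\kappa^{-1}\log(t/t_1)$.
- `Step 2`: Explore at the times (6) until the horizon or the budget is reached.

When many rounds are allowed, the search can instead try to stop at the best voltage.

*Algorithm B: [Search and Park]*

- `Step 0`: Set $q=\lfloor\min(r,\log T)/M\rfloor$. If $q=0$, never explore.
- `Step 1`: Explore in the first $q$ batches. Let $\hat m$ be a most frequent value among $Y_1,\dots,Y_q$.
- `Step 2`: Without pausing, run up to $q$ further rounds of $d$ explorations each. Stop for good as soon as one of these rounds ends at $\hat m$.

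Algorithm A depends on $P$ only through $\kappa$, and Algorithm B needs no knowledge of $P$. The following theorem is our main result.

**Theorem 2:** Assume (C1) and (C2), and let $1\le r\le N$.

(a) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N,T,r$,

$$W^*(N,T,r)\ge\max\Big\{\exp\big(-\sqrt{2(\kappa+\varepsilon)N}-C_\varepsilon r\big),\ \frac1{2T}\Big\}.\tag{7}$$

The bound with $r=1$ also holds for the value $W$ of every open-loop rule with $\mathbf EN_T\le N$.

(b) If $N,T\to\infty$ and $r=o(\sqrt N)$, then

$$\log\frac1{W^*(N,T,r)}\sim\min\big(\sqrt{2\kappa N},\ \log T\big).\tag{8}$$

Algorithm A, which uses no feedback, attains this rate.

(c) There are $c,C>0$ such that, for all sufficiently large $N$ and $T$ and all $1\le r\le N$,

$$c\min(\sqrt N+r,\log T)\le\log\frac1{W^*(N,T,r)}\le C\min(\sqrt N+r,\log T).$$

The better of Algorithms A and B attains this order.

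For long horizons, timing alone thus improves the polynomial rate (3) to a root-exponential rate. Improving the leading term further takes at least of order $\sqrt N$ rounds, and a large enough multiple of $\sqrt N$ rounds suffices.

### C. Least Exploration Needed for Attraction

**Theorem 3:** Assume (C1) and (C2).

(a) If the reports of an open-loop rule are eventually correct w.p. 1, then w.p. 1

$$\liminf_{T\to\infty}\frac{N_T}{\log T\,\log\log T}\ge\frac1\kappa.$$

(b) Let $b>1/\kappa$. The schedule (6) with $t_1=3$ and $G(t)=1+b\log\log t$ satisfies $N_T\le(b+o(1))\log T\log\log T$, and its reports are eventually correct w.p. 1.

Part (a) assumes no monotonicity or regularity. In particular, exploring in bursts cannot lower the constant, even along a subsequence of horizons.

## IV. Example—Two Candidate Voltages

Let $M=2$, and suppose that a comparison selects $v^*$ with probability $p\in(1/2,1)$. Then $Y_1,Y_2,\dots$ are independent, and

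$$\kappa=-\int_0^{\log(p/(1-p))}\log\big(pe^{-\theta}+(1-p)e^\theta\big)\,\frac{d\theta}\theta.$$

As $p\downarrow1/2$, $\kappa\sim(2p-1)^2$. For $p=0.9$, numerical integration gives $\kappa\approx0.97$. With this $p$, $\log T\ge N$ and $N\to\infty$, the results read as follows.

| Exploration rule | $\log(1/W)$ |
|---|---|
| Constant probability | at most $\log(4N)$ |
| Best open-loop rule | $\sim\sqrt{2\kappa N}\approx1.39\sqrt N$ |
| Best rule with $o(\sqrt N)$ rounds | $\sim\sqrt{2\kappa N}$ |
| Best rule with $r$ rounds, $\sqrt N\le r\le N$ | of order $r$ |

## V. Conclusions and Extensions

For the search of [1] under (C1) and (C2), we found the optimal order of the error exponent for every number of feedback rounds, and the exact constant for $o(\sqrt N)$ rounds. This supports the view in [1] that adaptive exploration can save experiments, and it shows how much adaptation is needed to beat the best fixed schedule.

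The lower bounds concern where the search spends its time. They apply to attraction and to the most-visited-voltage report, but not to arbitrary estimators built from the recordings. For rules with feedback, (7) uses a hard budget. The kernel rule of [1], stopped after $N$ explorations, is covered as a case of $r=N$, and we make no finer claim about it. The exact constant when $r$ is of order $\sqrt N$ or larger remains open.

## Appendix

Write $S_j(t)=\int_0^tf_j(X_s)\,ds$. Report $n$ is wrong if $S_j(n)>0$ for some $j\ne m^*$. It is correct if $S_j(n)<0$ for all such $j$.

### A. Lower Bound on the Probability of a Wrong Report

In all lower bounds, $j$ is a fixed state with $\kappa_j=\kappa$, and we drop the subscript. Put $J(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. Since $J(0)=0$ and $J'=\theta\Lambda''$, the function $J$ is nonnegative and nondecreasing on $[0,\infty)$. Since $\Lambda(\lambda)=0$,

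$$\int_0^\lambda J(\theta)\,\frac{d\theta}\theta=\kappa.\tag{9}$$

The first lemma is uniform over all holding times.

**Lemma 1:** Let $\theta\ge0$ and $0<\varepsilon<1$. There is $c>0$ such that, for all $K\ge0$ and $w_1,\dots,w_K\ge0$,

$$\mathbf P\Big(Y_K=j,\ \sum_{k=1}^Kw_kf(Y_k)\ge(\Lambda'(\theta)-\varepsilon)\sum_{k=1}^Kw_k\ \Big|\ Y_0=j\Big)\ge c\,e^{-K(J(\theta)+\varepsilon)}.$$

*Proof:* If all weights vanish, use (1). Otherwise normalize their sum to one. Put $\mu=\Lambda'(\theta)\in[-1,1]$, $\delta=\varepsilon/(8d)$ and $D=d\lceil1/\delta\rceil$.

Let $\mathbf Q$ be the law of a stationary chain $z_0,z_1,\dots$ with matrix $Q_\theta$. By the ergodic theorem there is $\ell_0\ge1$ such that, for $\ell\ge\ell_0$, the event

$$\theta\sum_{i=1}^\ell(f(z_i)-\mu)\le\varepsilon\ell\tag{10}$$

has $\mathbf Q$-probability at least $1-\varepsilon/10$. If $K<2D+\ell_0$, the path that stays at $j$ proves the claim. So assume $K\ge2D+\ell_0$.

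Call $k$ *light* if $w_k\le\delta$. Fewer than $1/\delta$ indices are not light. The first $D$ indices therefore contain a light run $a+1,\dots,a+d$, and the last $D$ contain a light run $b+1,\dots,b+d$. Put $\ell=b-a-d\ge\ell_0$ and

$$U=\sum_{i=1}^\ell w_{a+d+i}\,(f(z_i)-\mu).$$

Under $\mathbf Q$, $U$ has mean zero and is at most 2. Hence $\mathbf Q(U>-\varepsilon/2)\ge\varepsilon/(4+\varepsilon)\ge\varepsilon/5$. The set $\Gamma$ of paths $(z_0,\dots,z_\ell)$ satisfying both (10) and $U>-\varepsilon/2$ thus has $\mathbf Q(\Gamma)\ge\varepsilon/10$. For $z\in\Gamma$,

$$\prod_{i=1}^\ell P(z_{i-1},z_i)=\frac{h_\theta(z_0)}{h_\theta(z_\ell)}\,e^{\ell\Lambda(\theta)-\theta\sum_{i=1}^\ell f(z_i)}\prod_{i=1}^\ell Q_\theta(z_{i-1},z_i)\ge c_\theta\,e^{-K(J(\theta)+\varepsilon)}\,\mathbf Q(z),$$

where $c_\theta=\min h_\theta/\max h_\theta$.

Consider the event that $(Y_{a+d},\dots,Y_b)\in\Gamma$ and that $Y_k=j$ for $k\le a$ and for $b+d\le k\le K$. By (1), its probability is at least

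$$P(j,j)^{2D}\beta^2c_\theta\,(\varepsilon/10)\,e^{-K(J(\theta)+\varepsilon)}.$$

On this event, split $\sum_kw_k(f(Y_k)-\mu)$ into three parts. The two light runs contribute at least $-4d\delta=-\varepsilon/2$. The indices between them contribute at least $-\varepsilon/2$. The remaining terms are nonnegative, since $f(j)=1$. ■

**Lemma 2:** For every $\varepsilon>0$ there are an integer $B\ge2$, a constant $c>0$ and a step function $\phi\ge0$, vanishing outside $(1/B,1]$, with the following properties. First,

$$\int_0^1\phi(u)\,\frac{du}u\le\kappa+\varepsilon.\tag{11}$$

Second, fix any real $t>0$, any exploration times up to $t$, and any history up to time $t/B$ with $X_{t/B}=j$. Then report $\lceil t\rceil$ is wrong with conditional probability at least $ce^{-\Phi(t)}$, where

$$\Phi(t)=\sum_{k\ge1}\phi(t_k/t).$$

*Proof:* By (9), choose $\bar\lambda>\lambda$ with $\int_0^{\bar\lambda}J(\theta)\,d\theta/\theta\le\kappa+\varepsilon/2$. Then

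$$\int_0^1\Lambda'(\bar\lambda u)\,du=\Lambda(\bar\lambda)/\bar\lambda>0.$$

Put $\theta_i=\bar\lambda i/B$. By convergence of Riemann sums, we can fix $B$ so that

$$\sigma=\frac1B\Big(-1+\sum_{i=1}^{B-1}\Lambda'(\theta_i)\Big)>0.$$

Choose $0<\varepsilon'<\min\{1,\sigma,\varepsilon/(2\log B)\}$. Set $\phi=J(\theta_i)+\varepsilon'$ on $(i/B,(i+1)/B]$ for $1\le i<B$. On its support $\phi(u)\le J(\bar\lambda u)+\varepsilon'$, which gives (11).

Apply Lemma 1, with parameters $\theta_i$ and $\varepsilon'$, to the explorations in the block $(it/B,(i+1)t/B]$. The weights are the times for which the resulting states are held within the block. If the block starts at $j$, then $f=1$ until its first exploration. So, with probability at least a constant times $\exp\{-\sum_{t_k\text{ in the block}}\phi(t_k/t)\}$, the block ends at $j$ and adds at least $(\Lambda'(\theta_i)-\varepsilon')t/B$ to $S$.

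By the Markov property, this happens in all $B-1$ blocks with probability at least $ce^{-\Phi(t)}$. Since $S(t/B)\ge-t/B$, we then have $S(t)\ge(\sigma-\varepsilon')t>0$ and $X_t=j$. The state is constant on $[t,\lceil t\rceil)$, so $S(\lceil t\rceil)>0$. ■

The function $\phi$ does not depend on the schedule. Substituting $u=t_k/t$ in each term of $\Phi$, and noting that times after $T$ contribute nothing, we get for every schedule

$$\int_0^T\Phi(t)\,\frac{dt}t\le(\kappa+\varepsilon)N_T.\tag{12}$$

### B. Upper Bound for Nearly Geometric Schedules

**Lemma 3:** For every $\varepsilon>0$ there are $\zeta\in(0,1/2)$ and $g_0$ with the following property. Let $g\ge g_0$ and $t>0$. Suppose that a deterministic schedule has $t_1\le\zeta t$ and satisfies

$$|g(t_{k+1}-t_k)/t_k-1|\le\zeta\tag{13}$$

whenever $[t_k,t_{k+1})$ meets $[\zeta t,t]$. Then the probability that some report $n\in[(1-\zeta)t,t]$ is wrong is at most $e^{-(1-\varepsilon)\kappa g}$.

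*Proof:* Fix any $j\ne m^*$. Let $\theta_k\in[0,\lambda_j]$ be nondecreasing over a finite interval of indices $k\ge1$. By the eigenvector equation, the product

$$\prod_ke^{\theta_kf_j(Y_k)-\Lambda_j(\theta_k)}\,\frac{h_{\theta_k}(Y_k)}{h_{\theta_k}(Y_{k-1})}$$

has mean one. Its eigenvector factors regroup into two end factors and the ratios $h_{\theta_k}(Y_k)/h_{\theta_{k+1}}(Y_k)$. The function $\log h_\theta$ is Lipschitz on $[0,\lambda_j]$, and the increments of $\theta_k$ sum to at most $\lambda_j$. The product of these factors is therefore bounded below by a positive constant, and

$$\mathbf E\exp\sum_k\theta_kf_j(Y_k)\le C\exp\sum_k\Lambda_j(\theta_k).\tag{14}$$

Take $g\ge1/\zeta$ and the indices with $\zeta t\le t_k\le t$. Put $u_k=t_k/t$ and $\theta_k=\lambda_ju_k$. The intervals $[u_k,u_{k+1})$ have length $O(\zeta)$, and they tile an interval whose ends are within $O(\zeta)$ of 0 and 1. By (13), $u_k=g(u_{k+1}-u_k)(1+O(\zeta))$. Since $\Lambda_j(\lambda_ju)/u$ is Lipschitz on $[0,1]$, it follows that

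$$\sum_k\theta_kf_j(Y_k)=g\Big(\frac{\lambda_jS_j(t)}t+O(\zeta)\Big),\qquad\sum_k\Lambda_j(\theta_k)=g\big(-\kappa_j+O(\zeta)\big).$$

The implied constants depend only on $P$.

A wrong report in $[(1-\zeta)t,t]$ forces $S_j(t)\ge-\zeta t$ for some $j\ne m^*$. By (14), Markov's inequality and a union bound, this has probability at most $CM\exp\{-g(\kappa-O(\zeta))\}$. Choose $\zeta$ small and then $g_0$ large. ■

We also record the cost of (6). Each step satisfies

$$\int_{t_k}^{t_{k+1}}(G(t)+1)\,\frac{dt}t\ge(G(t_k)+1)\log\Big(1+\frac1{G(t_k)}\Big)\ge1.$$

Hence, for $T\ge t_1$,

$$N_T\le1+\int_{t_1}^T(G(t)+1)\,\frac{dt}t.\tag{15}$$

Moreover $t_{k+1}\le2t_k$, so (13) involves only times $t_k\in[\zeta t/2,t]$. It holds with $g=G(t)$ once $G(\zeta t/2)/G(t)$ is close enough to one and $G(t)/t$ is small enough.

### C. Proof of Theorem 1

For a deterministic schedule, (1) and (C2) give $\mathbf P(X_{t/B}=j)\ge\beta/M$. Lemma 2 then yields

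$$\log(1/p_{\lceil t\rceil})\le\Phi(t)+C_\varepsilon.$$

Integrate against $dt/t$ over $(T_0,T]$. Using (12) and $\int_{n-1}^ndt/t\ge1/n$, we obtain (5). For a random open-loop rule, condition on the schedule and use the convexity of $-\log$.

For sharpness, take $t_1=1$ and $G\equiv g\ge\max(g_0,1)$ in (6). Lemma 3 gives $\log(1/p_n)\ge(1-\varepsilon)\kappa g$ for all large $n$, and (15) gives $N_T\le1+(g+1)\log T$. Suppose that (5) held with constants $0\le\kappa'<\kappa$ and $C$. Dividing by $\log T$ and letting $T\to\infty$ would give

$$(1-\varepsilon)\kappa g\le\kappa'(g+1)+C.$$

This is false for small $\varepsilon$ and large $g$. ■

### D. Proof of Theorem 2

*Part (a):* Since $p_1=1-1/M$, we have $W\ge1/(2T)$. For the other bound, take $B,c,\phi$ from Lemma 2 and any rule with budget $N$ and $r$ rounds.

*Step 1: End every round at the wrong state.* The $K_i$ are stopping times. Let

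$$A_i=\{Y_{K_0}=\dots=Y_{K_i}=j\},\qquad Z_i=\frac{M\,\mathbf 1(A_i)}{\prod_{l=1}^iP^{K_l-K_{l-1}}(j,j)}.$$

Because $K_l$ is $\mathcal G_{K_{l-1}}$-measurable, $Z_0,\dots,Z_r$ is a mean-one martingale relative to $\{\mathcal G_{K_i}\}$. By (1), $\mathbf 1(A_i)\ge\beta^rZ_i/M$. Let $\widetilde{\mathbf E}$ denote expectation under the probability measure with density $Z_r$.

*Step 2: Use the windows in which no round ends.* Put $\tau_i=t_{K_i}$ for $0\le i\le r$, and $\tau_{r+1}=\infty$. Call $t>0$ *quiet* if no $\tau_i$ lies in $(t/B,t]$. The event that $t$ is quiet is the disjoint union of

$$F_i=\{\tau_i\le t/B,\ \tau_{i+1}>t\},\qquad0\le i\le r.$$

The event $F_i$ belongs to $\mathcal G_{K_i}$. On $F_i$, all exploration times up to $t$, and hence $\Phi(t)$, are determined by $\mathcal G_{K_i}$.

On $A_i\cap F_i$, the conditional probability of $X_{t/B}=j$ given $\mathcal G_{K_i}$ is at least $\beta$. Lemma 2 and the martingale property now give

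$$\begin{aligned}p_{\lceil t\rceil}&\ge c\beta\sum_{i=0}^r\mathbf E\big[\mathbf 1(A_i\cap F_i)\,e^{-\Phi(t)}\big]\\&\ge\frac{c\beta^{r+1}}M\sum_{i=0}^r\mathbf E\big[Z_i\mathbf 1(F_i)\,e^{-\Phi(t)}\big]=\frac{c\beta^{r+1}}M\,\widetilde{\mathbf E}\big[\mathbf 1(t\text{ quiet})\,e^{-\Phi(t)}\big].\end{aligned}\tag{16}$$

*Step 3: Integrate over time scales.* The substitution $t=Te^{-s}$ gives

$$W=\int_0^\infty p_{\lceil Te^{-s}\rceil}\,e^{-s}\,ds.\tag{17}$$

Fix a realization of the rule. The values of $s$ for which $Te^{-s}$ is not quiet have Lebesgue measure at most $r\log B$.

Put $\ell=\sqrt{2(\kappa+\varepsilon)N}$. Let $E$ be the initial part, of measure $\ell$, of the set of $s\ge0$ for which $Te^{-s}$ is quiet. The average of $s$ over $E$ is at most $\ell/2+r\log B$. By (12), the average of $\Phi(Te^{-s})$ over $E$ is at most $(\kappa+\varepsilon)N/\ell=\ell/2$. Jensen's inequality yields

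$$\int_Ee^{-\Phi(Te^{-s})-s}\,ds\ge\ell\,e^{-\ell}B^{-r}.$$

This holds for every realization. Combining it with (16) and (17),

$$W\ge\frac{c\beta\ell}M\Big(\frac\beta B\Big)^re^{-\ell}.$$

Since $\ell\ge\sqrt{2\kappa}$ and $r\ge1$, this proves (7).

For an open-loop rule with $\mathbf EN_T\le N$, condition on the schedule and apply (7) with $r=1$ and budget $N_T$. Taking $C_\varepsilon\ge\log2$ covers the case $N_T=0$. Then use the fact that $x\mapsto e^{-\sqrt x}$ is convex and decreasing.

*Part (b):* Part (a) gives the upper bound on $\log(1/W^*)$. For the lower bound, consider Algorithm A, where $H\to\infty$. By (15), the number of times (6) up to $T$ is at most

$$1+2L+\frac{L^2}{2\kappa}\le\frac{H^2}{2\kappa}\le N$$

for large $H$. The reports up to $T$ are therefore those of the untruncated schedule.

Fix $\varepsilon\in(0,1)$. For $t_1e^{\sqrt H}\le n\le T$ we have

$$\sqrt H/\kappa\le G(n)\le1+H/\kappa,\qquad n\ge e^{\sqrt H},\qquad G(n)-G(\zeta n/2)=\kappa^{-1}\log(2/\zeta).$$

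So for large $H$, Lemma 3 applies to all these $n$ with $g=G(n)$, and it gives $p_n\le(t_1/n)^{1-\varepsilon}$. Bound the earlier $p_n$ by one. Since $t_1\le2Te^{-L}$,

$$W\le2e^{-L+\sqrt H}+\frac2\varepsilon\,e^{-(1-\varepsilon)L}.$$

As $L\sim H$ and $\varepsilon$ is arbitrary, (8) follows.

*Part (c):* The upper bound again follows from (a). For $q\ge1$, Algorithm B uses at most $qM\le N$ explorations and at most $q+1\le r$ rounds.

Apply (14) with the constant sequence $\theta_k=\lambda_j/2$. Since $\Lambda_j(\lambda_j/2)<0$, this gives $\mathbf P(\hat m\ne m^*)\le Ce^{-cq}$. By (1), Step 2 fails to stop at $\hat m$ with probability at most $(1-\beta)^q$.

Outside these two events the state is $m^*$ from time $qM$ on, so every report after time $2qM$ is correct. Hence

$$W\le Ce^{-cq}+(1-\beta)^q+2qM/T.$$

Thus $\log(1/W)\ge c'\min(r,\log T)-C'$ for suitable constants, also when $q=0$. By the proof of (b), Algorithm A gives $\log(1/W)\ge H/2$ for large $N$ and $T$. For large $N$ and $T$, the greater of these two bounds is at least a constant multiple of $\min(\sqrt N+r,\log T)$. ■

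### E. Proof of Theorem 3

*Part (a):* By conditioning, it suffices to treat a deterministic schedule. We assume that the lower limit is below $1/\kappa$ and show that attraction fails with positive probability.

If the schedule is finite, the final state is $j$ with probability at least $\beta/M$, and we are done.

Suppose next that $t_{k+1}>2t_k$ for infinitely many $k$. For each such $k$, report $t_{k+1}$ equals $Y_k$. Thin these indices so that they are at least $d$ apart. By (1), w.p. 1 infinitely many of them have $Y_k=j$.

In the remaining case, $t_{k+1}\le2t_k$ for all large $k$. Choose $\varepsilon\in(0,1/3)$ and a sequence $T\to\infty$ along which

$$(\kappa+\varepsilon)N_T\le(1-3\varepsilon)\log T\log\log T.$$

Take $B,c,\phi$ from Lemma 2. Fix any $n_0$ so large that each window $(t/B,t]$ with $t\ge n_0$ contains an exploration.

Put $R=\lfloor\log T/\log B\rfloor$. By (12) and averaging with respect to $du/u$, for large $T$ in the sequence there is $u\in[1,B)$ with

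$$\sum_{l=0}^{R-1}\Phi(uB^l)\le\frac{(\kappa+\varepsilon)N_T}{\log B}\le(1-2\varepsilon)R\log R.$$

At least $\varepsilon R$ of the points $uB^l$ therefore have $\Phi\le(1-\varepsilon)\log R$. Discard those below $n_0$ and keep every $(d+1)$th of the rest. This leaves at least $\varepsilon R/(d+1)-O(1)$ points.

If $t'<t$ are consecutive retained points, then $(t',t/B]$ contains at least $d$ explorations. The path up to time $t'$ determines the reports at all earlier retained points. Given that path, (1) and Lemma 2 show that report $\lceil t\rceil$ is wrong with probability at least $c\beta R^{-(1-\varepsilon)}$.

The probability that all reports from $n_0$ on are correct is thus at most $\exp(-c'R^\varepsilon)$, which tends to zero along the sequence. Since $n_0$ can be arbitrarily large, infinitely many reports are wrong w.p. 1.

*Part (b):* The cost bound follows from (15). Choose $\varepsilon$ with $(1-\varepsilon)\kappa b>1$, and take $\zeta$ from Lemma 3. That lemma applies at $t=(1-\zeta)^{-l}$, with $g=G(t)$, for all large integers $l$. It bounds the probability of a wrong report in $[(1-\zeta)t,t]$ by $O(l^{-(1-\varepsilon)\kappa b})$. These intervals cover all large times and the bounds are summable, so the Borel–Cantelli lemma completes the proof. ■

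## References

[1] V. Krishnamurthy and G. G. Yin, "Controlled hidden Markov models for dynamically adapting patch clamp experiment to estimate Nernst potential of single-ion channels," *IEEE Trans. NanoBiosci.*, 2006, doi: 10.1109/TNB.2006.875038.

[2] S. Andradóttir, "A method for discrete stochastic optimization," *Manage. Sci.*, vol. 41, pp. 1946–1961, 1995.

[3] V. Krishnamurthy and S. Chung, "Adaptive learning algorithms for Nernst potential and current-voltage curves in nerve cell membrane ion channels," *IEEE Trans. NanoBiosci.*, vol. 2, pp. 266–278, 2003.

[4] Z. Dietz and S. Sethuraman, "Occupation laws for some time-nonhomogeneous Markov chains," *Electron. J. Probab.*, vol. 12, 2007, arXiv:math/0701798.

[5] J. Engländer and S. Volkov, "Turning a coin over instead of tossing it," *J. Theoret. Probab.*, vol. 31, 2018, arXiv:1606.03281.

[6] F. Bouguet and B. Cloez, "Fluctuations of the empirical measure of freezing Markov chains," *Electron. J. Probab.*, vol. 23, 2018, arXiv:1705.02121.

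[7] A. Pemmasani, "Occupation counts of rarely switching Markov chains: Stratified local laws, support selection and the boundary layer," arXiv:2610.09258, 2026.

[8] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[9] R. Kiesel and U. Stadtmüller, "A large deviation principle for weighted sums of independent identically distributed random variables," *J. Math. Anal. Appl.*, vol. 251, pp. 929–939, 2000.

[10] G. Pólya, "Proof of an inequality," *Proc. London Math. Soc. (2)*, vol. 24, p. lvii, 1926.

[11] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman, "Exponential node clustering at singularities for rational approximation, quadrature, and PDEs," *Numer. Math.*, vol. 147, pp. 227–254, 2021.

[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, pp. 660–681, 2016.

[13] H. D. Miller, "A convexity property in the theory of random variables defined on a finite Markov chain," *Ann. Math. Statist.*, vol. 32, pp. 1260–1270, 1961.

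[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer, 1998.
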